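# Sharp rates for Wasserstein information criteria with empirical priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein information criterion $U_p$ scores a Bayesian experiment by the expected cost $W_p^p$ of transporting the prior to the posterior. We determine the error made when the prior is replaced by $M$ independent samples, for sub-Gaussian priors, Lipschitz forward maps and nondegenerate additive Gaussian noise. In dimension $n\ge5$, the available stability estimates give at best $M^{-1/n}$. We show that the worst-case error has order $M^{-2/n}$ for $p=1$ and $M^{-p/n}$ for $1<p\le2$, so the exponent is discontinuous at $p=1$. No estimator based on the samples improves these worst-case rates by more than a logarithmic factor. For a fixed nondegenerate Gaussian prior with one observed principal component, the error in $U_1$ has exact order $M^{-2/(n-1)}$ when $n\ge6$. It has exact order $(\log M)^{1-b}$ on a Hilbert space when the covariance eigenvalues decay like $j^{-b}$.

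## 1 Introduction

An experiment has to be chosen before its data are seen, so Bayesian design criteria average over the prior. Often the prior is available only through samples, and one needs to know how many samples a criterion requires.

Consider an unknown $X\sim\mu$ in a separable Hilbert space $\mathcal X$ and an observation

$$Y=\mathcal G(X)+\mathcal E\in\mathbb R^d,\qquad \mathcal E\sim\mathcal N(0,\Gamma),$$

where $\Gamma$ is invertible and the forward map $\mathcal G$ encodes the design. Helin, Marzouk and Rojo-Garcia [1] introduced the criteria

$$U_p(\mu)=\mathbb E\,W_p^p(\mu,\mu^Y),$$

where $\mu^y$ is the posterior. They proved that $|U_1(\mu)-U_1(\tilde\mu)|\le CW_2(\mu,\tilde\mu)$ when the Lipschitz constant of $\mathcal G$ is small relative to the tail decay of the priors. For $U_2$ they obtained a partial result. Their main application is to the empirical prior $\mu_M=M^{-1}\sum_{i\le M}\delta_{X_i}$, with $X_i\sim\mu$ independent, and to the error

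$$\Delta_p=\mathbb E\,|U_p(\mu_M)-U_p(\mu)|.$$

For a prior with a density on $\mathbb R^n$, this approach cannot give more than $M^{-1/n}$ [2]. That rate looks natural, since no estimator of $W_1$ from two independent samples has a better worst-case exponent when $n\ge3$ [3].

We show that the correct exponent for $U_1$ is twice as large when $n\ge5$. The empirical prior and its posterior have the same atoms, and $W_1$ depends only on their difference. Mass therefore moves from where the likelihood is below its average to where it is above. A short move must start near the boundary between these regions, where there is little mass to move. This compensates for the singularity of the cost $|x-x'|$ on the diagonal. For $p>1$ the common mass also moves, and the gain is lost.

### 1.1 Our contribution

Put

$$\alpha(1)=2,\qquad \alpha(p)=p\quad\text{for }1<p\le2 .$$

For sub-Gaussian priors and Lipschitz forward maps we prove the following.

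- On $\mathbb R^n$ with $n\ge5$, we have $\Delta_p\le CM^{-\alpha(p)/n}$ for $1\le p\le2$ (Theorem 3.2). The smallness condition of [1] is not needed.

- These rates are attained by the uniform prior on a cube, with a forward map that depends on $M$. Every estimator that knows $\mathcal G$ but sees the prior only through the samples has worst-case error at least $c(M\log M)^{-\alpha(p)/n}$ (Theorem 4.1).

- On any separable Hilbert space, $\Delta_1$ is bounded by the *squared* quantization error of the prior plus a sampling term (Theorem 3.3).

- For a fixed nondegenerate Gaussian prior with one observed principal component, we find the exact order of $\Delta_1$ in dimension $n\ge6$, and in infinite dimensions under polynomial eigenvalue decay (Theorem 4.2). In the latter case the bias can reverse the ranking of two designs (Example 4.5).

### 1.2 Literature overview

Transport-based design criteria are also studied by Kerrigan, Naesseth and Rainforth [4]. Wu, Liang and Yang [5] bound the perturbation of $U_1$ by $CW_1(\mu,\tilde\mu)$ under a compatibility condition on the likelihood. For empirical priors this again gives $M^{-1/n}$. Coste and Goldman [6] show that importance sampling approximations, such as the posterior of $\mu_M$, have Wasserstein error of order $M^{-1/n}$ for regular densities on the cube and $n\ge3$. Thus $U_1$ converges faster than either of the measures it compares.

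The closest work on rates concerns two independent samples. Extending the quadratic case [7], Manole and Niles-Weed [8] proved the sharp rate $M^{-p/n}$ for $W_p^p$ with compact supports, $1\le p\le2$ and $n\ge5$. They also obtained $M^{-2/n}$ for $W_1$ when the measures lie in disjoint compact convex sets. We follow their use of semiconcave potentials, but a prior and its posterior admit no such separation. Our upper bound for $p>1$ is an adaptation of [8] and of the decomposition of optimal plans by Staudt and Hundrieser [9]. The corresponding lower bound needs a new construction, because our two measures share their atoms.

The minimax bound for $p=1$ is a reduction to the theorem of Niles-Weed and Rigollet [3]. For $p>1$ we use Poissonization and moment matching, as in [10, 11]. The Hilbert space argument is related to the quantization of transport plans in [12], and we use the Gaussian product quantizers of [13].

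Section 2 gives two inequalities for the bias. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 lists the remaining gaps.

## 2 Wasserstein criteria and empirical priors

### 2.1 The empirical utility

An invertible affine change of the data leaves $U_p$ unchanged, so we take $\Gamma=I$ and $\mathcal G(0)=0$. We write $\mu(f)=\int f\,d\mu$ and assume $M\ge2$. With $\varphi$ the standard Gaussian density, set

$$\ell_y(x)=\varphi(y-\mathcal G(x)),\quad Z(y)=\mu(\ell_y),\quad Z_M(y)=\mu_M(\ell_y),\quad g_y=\ell_y-Z(y).$$

Then $0<\ell_y\le1$, $|g_y|\le1$, $\mu(g_y)=0$ and $\mathbb E(Z_M-Z)^2\le Z/M$.

Let $T_p$ be the optimal cost, for $|x-x'|^p$, between finite measures of equal mass. Let $\mathrm{Lip}_0$ be the set of $1$-Lipschitz functions vanishing at the origin. For a signed measure $\sigma$, put $\|\sigma\|_*=\sup_{f\in\mathrm{Lip}_0}\sigma(f)$. Homogeneity and Kantorovich duality give

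$$U_p(\mu)=\int T_p(Z(y)\mu,\ell_y\mu)\,dy,\qquad U_1(\mu)=\int\|g_y\mu\|_*\,dy=\int T_1(g_y^+\mu,g_y^-\mu)\,dy. \tag{2.1}$$

We also use the expected total variation distance between prior and posterior,

$$\tau(\mu)=\int\mu(g_y^+)\,dy .$$

**Lemma 2.1.** *If $\mu$ has a finite $p$-th moment, then*

$$\mathbb E\,U_p(\mu_M)\ge(1-M^{-1/p})^p\,U_p(\mu),\qquad \mathbb E\,\tau(\mu_M)\ge(1-M^{-1})\,\tau(\mu).$$

*Proof.* The mean of $\ell_y\mu_M$ is $Z\mu^y$. The mean of $Z_M\mu_M$ is $Z\nu$, where $\nu=(1-M^{-1})\mu+M^{-1}\mu^y$. By duality $T_p$ is a supremum of linear functionals, so

$$\mathbb E\,T_p(Z_M\mu_M,\ell_y\mu_M)\ge Z\,W_p^p(\nu,\mu^y).$$

Since $W_p(\nu,\mu)\le M^{-1/p}W_p(\mu,\mu^y)$, the triangle inequality gives the first claim. For the second, apply Jensen's inequality to $(\ell_y(X_1)-Z_M)^+$ conditionally on $X_1$. ∎

We have $U_p(\mu)\le2^p\mu(|x|^p)$ by [1, Theorem 2.5]. For $p\le2$, Lemma 2.1 therefore yields

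$$\Delta_p\le2\,\mathbb E\big(U_p(\mu_M)-U_p(\mu)\big)^++8\mu(|x|^p)M^{-1/2}. \tag{2.2}$$

### 2.2 Unobserved directions

An independent, unobserved component of $X$ does not affect the true utility. It does raise the empirical utility.

**Proposition 2.2.** *Let $\mu=\mu'\otimes\mu''$ on an orthogonal sum $\mathcal X'\oplus\mathcal X''$ have a finite first moment, and let $\mathcal G$ depend only on the first component. Put $\delta_M=\mathbb E\min_{2\le j\le M}|X_1''-X_j''|$. Then*

$$\mathbb E\,U_1(\mu_M)\ge(1-M^{-1})\sqrt{U_1(\mu)^2+\tau(\mu)^2\delta_M^2}.$$

*Proof.* Fix the sample and $y$, and take an optimal plan between the positive and negative parts of $(\ell_y-Z_M)\mu_M$. Its cost in $\mathcal X'$ is at least $a_y=\|(\ell_y-Z_M)\mu_M'\|_*$. It only joins distinct sample points, so its cost in $\mathcal X''$ is at least

$$b_y=\frac1M\sum_i(\ell_y(X_i)-Z_M)^+\min_{j\ne i}|X_i''-X_j''|.$$

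Apply the triangle inequality for $\mathbb R^2$-valued integrals over the plan, over $y$ and over the sample. This gives

$$\mathbb E\,U_1(\mu_M)\ge\Big[\Big(\mathbb E\int a_y\,dy\Big)^2+\Big(\mathbb E\int b_y\,dy\Big)^2\Big]^{1/2}.$$

The first mean is $\mathbb E\,U_1(\mu_M')$. By independence of the components, the second is $\delta_M\,\mathbb E\,\tau(\mu_M)$. Conclude with Lemma 2.1 and $U_1(\mu')=U_1(\mu)$. ∎

## 3 Upper bounds with Gaussian likelihood

**Assumption 3.1.** There are $L_1,L_2,A>0$ such that

1. (Lipschitz map) $|\mathcal G(x)-\mathcal G(x')|\le L_1|x-x'|$ for all $x,x'$;
2. (sub-Gaussian prior) $\mu(e^{L_2|x|^2})\le A$.

No relation between $L_1$ and $L_2$ is imposed, so every fixed noise level is allowed. Constants in this section may depend on $L_1,L_2,A,d,p$, and in Theorem 3.2 also on $n$. Fix

$$\beta=\tfrac12\ \ (n\le4),\qquad \beta\in(\tfrac25,\tfrac12)\text{ arbitrary}\ \ (n=5),\qquad \beta=\tfrac2{n-1}\ \ (n\ge6). \tag{3.1}$$

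**Theorem 3.2.** *Let $\mathcal X=\mathbb R^n$ and let Assumption 3.1 hold.*

*(i) We have $\Delta_1\le CM^{-1/2}$ for $n\le3$, $\Delta_1\le CM^{-1/2}\log M$ for $n=4$, and $\Delta_1\le CM^{-2/n}$ for $n\ge5$.*

*(ii) If moreover $\mathcal G$ has a Lipschitz derivative and $\mu$ has a bounded density, then $\Delta_1\le CM^{-\beta}$. Here $C$ also depends on these two bounds and on $\beta$.*

*(iii) If $1<p\le2$ and $n\ge5$, then $\Delta_p\le CM^{-p/n}$.*

For general $\mathcal X$, define the squared quantization error

$$\mathcal Q_k(\mu)=\inf_{z_1,\dots,z_k}\int\min_i|x-z_i|^2\,\mu(dx).$$

**Theorem 3.3.** *Under Assumption 3.1, for every $k\ge1$,*

$$\Delta_1\le C\big(\mathcal Q_k(\mu)+kM^{-1/2}\big),$$

*where $C$ does not depend on the dimension of $\mathcal X$.*

### 3.1 Basic properties

**Lemma 3.4.** *Let Assumption 3.1 hold.*

*(i) For every $q\ge0$, we have $\mu\big((1+|x|)^q(\ell_y+Z(y))\big)\le C_q(1+|y|)^{-q}$.*

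*(ii) For each $R>0$ there are numbers $\Lambda_y(z)$, with $\sup_z\int\Lambda_y(z)\,dy\le C_R$, that bound $|g_y|$ and its Lipschitz constant on the closed ball $B(z,R)$. If $D\mathcal G$ is Lipschitz, they can be chosen to bound the Lipschitz constant of $\nabla g_y$ there as well.*

*Proof.* The inequality $1+|y|\le(1+|y-\mathcal G(x)|)(1+L_1|x|)$ gives $(1+|y|)^q\ell_y(x)\le C_q(1+|x|)^q$. This proves (i), since all moments of $\mu$ are bounded. For (ii), use the chain rule and take

$$\Lambda_y(z)=Z(y)+C\sup\big\{(1+|u|^2)\varphi(u):|u-y+\mathcal G(z)|\le L_1R\big\}.$$

The integral over $y$ is finite and independent of $z$. ∎

By (i) with $q$ large, $Z(y)^{1/2}$ and $\mu(|x|^2|g_y|)^{1/2}$ have bounded integrals over $y$. Replacing $Z_M$ by $Z$ in $\|(\ell_y-Z_M)\mu_M\|_*$ changes it by at most $|Z_M-Z|\,\mu_M(|x|)$. Hence

$$\mathbb E\Big|U_1(\mu_M)-\int\|g_y\mu_M\|_*\,dy\Big|\le CM^{-1/2}. \tag{3.2}$$

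Say that a class of functions has *entropy exponent* $\zeta$ if it is bounded by $C$ and, for $0<\varepsilon\le1$, is covered by $\exp(C\varepsilon^{-\zeta})$ balls of radius $\varepsilon$ in the supremum norm. Bronshtein's theorem [14] states that uniformly bounded, uniformly Lipschitz concave functions on a fixed cube in $\mathbb R^m$ have entropy exponent $m/2$.

**Lemma 3.5.** *Let $\mathcal H$ have entropy exponent $\zeta$ on a set $S$. Let $w$ vanish outside $S$, with $|w|\le1$ and $\mu(|w|)\le m$. Suppose that either $0<a<1/2$ and $\zeta\le1/a$, or $a=1/2$ and $\zeta<2$. Then*

$$\mathbb E\sup_{h\in\mathcal H}|(\mu_M-\mu)(wh)|\le C\min\{m,\ m^{1-a}M^{-a}\}.$$

*Proof.* The bound $Cm$ is immediate and suffices if $Mm\le1$. Otherwise, pass to a $\delta$-net of $\mathcal H$ at an expected cost of at most $2\delta m$. We have $\|wh\|_{L^2(\mu_M)}\le\mu_M(|w|)^{1/2}\|h\|_\infty$. Symmetrization and Dudley's entropy bound, applied conditionally on the sample, therefore give the total bound

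$$C\delta m+C(m/M)^{1/2}\int_{\delta/2}^1\varepsilon^{-\zeta/2}\,d\varepsilon .$$

Take $\delta=(Mm)^{-a}$. ∎

### 3.2 Proofs for $p=1$

#### 3.2.1 Finite dimensions

Fix $y$, and write $g=g_y$ and $\Sigma=\{g=0\}$. This set is nonempty because $g$ is continuous and $\mu(g)=0$. For a $1$-Lipschitz function $f$, combine its two McShane–Whitney extensions from $\Sigma$:

$$\bar f(x)=\begin{cases}\inf_{z\in\Sigma}\,(f(z)+|x-z|),&g(x)\ge0,\\[2pt] \sup_{z\in\Sigma}\,(f(z)-|x-z|),&g(x)\le0.\end{cases}$$

Both expressions equal $f$ on $\Sigma$. Every segment on which $g$ changes sign meets $\Sigma$, so $\bar f$ is $1$-Lipschitz. Moreover, $\bar fg\ge fg$ everywhere. Let $\mathcal F=\{f\in\mathrm{Lip}_0:\bar f=f\}$.

**Lemma 3.6.** *We have*

$$\mathbb E\,\big|\|g\mu_M\|_*-\|g\mu\|_*\big|\le\mathbb E\sup_{f\in\mathcal F}|(\mu_M-\mu)(fg)|+3\big(\mu(|x|^2|g|)/M\big)^{1/2}.$$

*Proof.* Let $D=\operatorname{dist}(0,\Sigma)$. For $f\in\mathrm{Lip}_0$ we have $\bar f-\bar f(0)\in\mathcal F$ and $|\bar f(0)|\le2D$. Thus, for $\nu\in\{\mu,\mu_M\}$,

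$$0\le\|g\nu\|_*-\sup_{f\in\mathcal F}\nu(fg)\le2D|\nu(g)|.$$

The right side vanishes for $\nu=\mu$. The function $g$ has mean zero and has constant sign on $\{|x|<D\}$, so $\mu(|g|)\le2\mu(|g|1_{|x|\ge D})$. It follows that

$$D^2\,\mathbb E\,\mu_M(g)^2\le D^2\mu(|g|)/M\le2\mu(|x|^2|g|)/M .\qquad∎$$

For a cube $Q$, let $x_Q$ be its centre and $3Q$ the closed concentric cube with three times its side.

**Lemma 3.7.** *If $Q$ has side $r$ and $3Q\cap\Sigma=\emptyset$, then $\{(f-f(x_Q))/r:f\in\mathcal F\}$ has entropy exponent $\max\{1,(n-1)/2\}$ on $Q$, with constants depending only on $n$.*

*Proof.* Suppose $g>0$ on $3Q$; the other case is symmetric. For $z\in\Sigma$, the Hessian of $|x-z|$ on $\overline Q$ is at most $I/r$. Hence $f-|x-x_Q|^2/(2r)$ is concave on $\overline Q$.

Every segment from $x\in Q$ to $\Sigma$ crosses $\partial Q$. Together with the Lipschitz property, this gives

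$$f(x)=\min_{u\in\partial Q}\,(f(u)+|x-u|).$$

The uniform distance on $Q$ between two members of the class is therefore at most their distance on $\partial Q$. Rescale and apply Bronshtein's theorem on each of the $2n$ faces. For $n=1$ the boundary consists of two points, and the claim is immediate. ∎

*Proof of Theorem 3.2 (i) and (ii).* Tile $\mathbb R^n$ by half-open unit cubes and fix one of them, $K$. Let $\Lambda=\Lambda_y(x_K)$ be given by Lemma 3.4 with $R=2\sqrt n$, so that its bounds hold on $3K$.

We use a Whitney decomposition. Put $\mathcal D_0=\{K\}$. Call $Q\in\mathcal D_j$ *terminal* if $3Q\cap\Sigma=\emptyset$, and let $\mathcal D_{j+1}$ consist of the dyadic children of the nonterminal cubes in $\mathcal D_j$. Write $\hat Q$ for the parent of $Q$, with the convention $x_{\hat K}=0$. For $f\in\mathcal F$, set

$$f_Q=\begin{cases}f-f(x_{\hat Q}),&Q\text{ terminal},\\ f(x_Q)-f(x_{\hat Q}),&\text{otherwise}.\end{cases}$$

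Each point of $K\setminus\Sigma$ lies in a terminal cube, and $g=0$ on $\Sigma$. Telescoping gives the uniformly convergent expansion

$$fg1_K=\sum_{j\ge0}\sum_{Q\in\mathcal D_j}f_Q\,g1_Q.$$

For $j\ge1$, the functions $2^jf_Q$ have the entropy exponent of Lemma 3.7. So do the functions $f_K/(1+|x_K|)$. Lemma 3.5 with $a=\beta$ now gives

$$\mathbb E\sup_{f\in\mathcal F}|(\mu_M-\mu)(fg1_K)|\le C\Lambda(1+|x_K|)\mu(K)^{1/2}M^{-\beta}+C\sum_{j\ge1}S_j, \tag{3.3}$$

where, with $\|g\|_Q=\sup_Q|g|$,

$$S_j=2^{-j}\sum_{Q\in\mathcal D_j}\|g\|_Q\min\{\mu(Q),\ \mu(Q)^{1-\beta}M^{-\beta}\}.$$

By (3.2) and Lemma 3.6, it remains to integrate (3.3) over $y$ and sum over $K$. For this we use that, for every $\eta>0$,

$$\sum_K(1+|x_K|)\,\mu(K)^\eta\int\Lambda_y(x_K)\,dy\le C_\eta. \tag{3.4}$$

*Claim (i).* If $Q\in\mathcal D_j$ and $j\ge1$, then $g$ has a zero in $3\hat Q\subset3K$. Hence $\|g\|_Q\le C\Lambda2^{-j}$. There are at most $2^{jn}$ such cubes, so Hölder's inequality yields

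$$S_j\le C\Lambda\,\mu(K)^{1/2}\,4^{-j}\min\{1,(2^{jn}/M)^\beta\}.$$

We have $n\beta<2$ for $n\le3$, $n\beta=2$ for $n=4$, and $n\beta>2$ for $n\ge5$. Summing over $j$ gives $M^{-1/2}$, $M^{-1/2}\log M$ and $M^{-2/n}$, respectively. Now apply (3.4).

*Claim (ii).* Let $r=2^{-j}$. The cubes of $\mathcal D_j$ lie in $\{|g|<t\}$ with $t=C\Lambda r$. Let $g^t$ be $g$ truncated at $\pm t$, and let $\chi\ge0$ be a smooth cutoff that equals $1$ on $K$ and is supported in $3K$. Integration by parts gives

$$\int_{K\cap\{|g|<t\}}|\nabla g|^2\,dx\le\int\chi\,\nabla g\cdot\nabla g^t\,dx=-\int g^t\operatorname{div}(\chi\nabla g)\,dx\le C\Lambda^2r.$$

Since $g$ has a zero in $3\hat Q$, Taylor's formula gives $\|g\|_Q\le Cr|\nabla g(x)|+C\Lambda r^2$ for every $x\in Q$. Average over $x\in Q$, sum over $Q$ and use Cauchy–Schwarz to get

$$\sum_{Q\in\mathcal D_j}\|g\|_Q\le C\Lambda r^{3/2-n}.$$

In every case of (3.1) we have $n\beta<5/2$. Choose $\eta\in(0,1/2]$ with $n(\beta+\eta)<5/2$. The density bound gives $\mu(Q)^{1-\beta}\le C\mu(K)^\eta r^{n(1-\beta-\eta)}$, and therefore

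$$S_j\le C\Lambda\,\mu(K)^\eta M^{-\beta}\,r^{5/2-n(\beta+\eta)}.$$

This is summable in $j$, and (3.4) finishes the proof. ∎

#### 3.2.2 Hilbert spaces

*Proof of Theorem 3.3.* Take any $z_1,\dots,z_k$ and add $z_0=0$. Let $(V_i)$ be a Borel Voronoi partition for these points, and put $\rho(x)=\min_i|x-z_i|\le|x|$. Fix $y$, write $g=g_y$, and let $\gamma$ be an optimal plan from $g^+\mu$ to $g^-\mu$.

For $\gamma$-almost every $(x,x')$ we have $g(x)>0>g(x')$. Apply Lemma 3.4 with $R=1$, using the Lipschitz bound if $|x-x'|\le1$ and the supremum bound otherwise. This gives $|g(x)|\le\Lambda_y(x)|x-x'|$, and likewise at $x'$. Consequently

$$\int\frac{\rho(x)^2+\rho(x')^2}{|x-x'|}\,d\gamma\le\mu(\rho^2\Lambda_y). \tag{3.5}$$

Let $\gamma_{ij}$ be the restriction of $\gamma$ to a nonempty block $V_i\times V_j$. Its marginals are $u\mu$ and $v\mu$ with $0\le u,v\le1$. Summed over all blocks, these densities give $g^+$ and $g^-$, $\mu$-almost everywhere.

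Put $s=|z_i-z_j|$ and $\mathbf e=(z_i-z_j)/s$, with $\mathbf e=0$ if $s=0$. Define $\vartheta(t)=t^2/\max\{s,t\}$ and $\vartheta(0)=0$. On the block we have $x-x'=s\mathbf e+w$ with $|w|\le\rho(x)+\rho(x')$, and

$$0\le|x-x'|-\langle\mathbf e,x-x'\rangle\le2\vartheta(|w|)\le8\vartheta(\rho(x))+8\vartheta(\rho(x')).$$

Indeed, the difference is at most $2|w|$, and for $s>0$ it is at most $|w|^2/(2s)$. Set

$$\phi(x)=\langle\mathbf e,x\rangle+8\vartheta(\rho(x)),\qquad\psi(x)=\langle\mathbf e,x\rangle-8\vartheta(\rho(x)).$$

Both are bounded in absolute value by $9|x|$. Since $|x-x'|\le3\max\{s,\rho(x),\rho(x')\}$, we have on the block

$$|x-x'|\le\phi(x)-\psi(x')\le|x-x'|+48\,\frac{\rho(x)^2+\rho(x')^2}{|x-x'|}, \tag{3.6}$$

the second inequality being for $x\ne x'$.

Let $f\in\mathrm{Lip}_0$ and $t=\sup_{V_i}(f-\phi)$. By (3.6), $f\le\phi+t$ on $V_i$ and $f\ge\psi+t$ on $V_j$. In particular, $|t|\le t_{ij}:=10\inf_{V_i\times V_j}(|x|+|x'|)$. Hence

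$$\mu_M(f(u-v))\le\mu_M(\phi u-\psi v)+t_{ij}|\mu_M(u-v)|.$$

The right side does not depend on $f$. As $\mu(u-v)=0$, a variance bound shows that its expected absolute deviation from $\int(\phi(x)-\psi(x'))\,d\gamma_{ij}$ is at most

$$CM^{-1/2}\Big(\int(|x|^2+|x'|^2)\,d\gamma_{ij}\Big)^{1/2}.$$

Sum over the at most $(k+1)^2$ blocks, and use (3.5), (3.6) and Cauchy–Schwarz:

$$\mathbb E\big(\|g\mu_M\|_*-\|g\mu\|_*\big)^+\le48\,\mu(\rho^2\Lambda_y)+CkM^{-1/2}\mu(|x|^2|g|)^{1/2}.$$

The integral over $y$ is at most $C(\mu(\rho^2)+kM^{-1/2})$. Apply (3.2) and (2.2), and optimize over the points $z_i$. ∎

### 3.3 Proof for $1<p\le2$

*Proof of Theorem 3.2 (iii).* On the unit ball $B$, the functions

$$h(x)=\inf_{x'\in B}\big(|x-x'|^p-\psi(x')\big),\qquad|\psi|\le2, \tag{3.7}$$

have entropy exponent $n/p$. To see this, replace the cost by $(|x-x'|^2+\delta^2)^{p/2}$ with $\delta\le1$. The resulting function $h_\delta$ is within $\delta^p$ of $h$. Moreover, $\delta^{2-p}h_\delta-|x|^2$ is concave, bounded and Lipschitz on $[-1,1]^n$, with uniform constants. Bronshtein's theorem at accuracy $\delta^2$ gives a $2\delta^p$-net of size $\exp(C\delta^{-n})$.

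Fix $y$ and an optimal plan $\gamma$ between $Z\mu$ and $\ell_y\mu$. Let $B_j=B(0,2^j)$. Write $\gamma=\sum_{j\ge0}\gamma_j$ according to the smallest $B_j$ containing both endpoints. Let $\gamma_j$ have mass $m_j$ and marginals $u_j\mu$ and $v_j\mu$. Then $\sum_ju_j=Z$ and $\sum_jv_j=\ell_y$ almost everywhere. By Lemma 3.4, for every $q$,

$$m_j\le C_q2^{-jq}(1+|y|)^{-q}. \tag{3.8}$$

Let $(\phi,\psi)$ be optimal dual variables, defined on the sample, for $\hat T=T_p(Z_M\mu_M,\ell_y\mu_M)$. Since $|x-x'|^p\le2|x|^p+2|x'|^p$, we can shift them by opposite constants so that $\phi,\psi\le2|x|^p$.

Put $H_j=2^{jp+1}$. On $B_j$, replace $\phi$ and $\psi$ by their maxima with $-H_j$, and extend them by $-H_j$ off the sample. The pair remains admissible. Two successive transforms of the form (3.7), taken over $B_j$, give an admissible pair $(\phi_j,\psi_j)$ on $B_j$. This pair is bounded by $H_j$ and dominates $(\phi,\psi)$ at the sample points in $B_j$. After rescaling, both functions belong to the class (3.7).

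Admissibility gives $\mu(u_j\phi_j+v_j\psi_j)\le\int|x-x'|^p\,d\gamma_j$. Therefore

$$\hat T-T_p(Z\mu,\ell_y\mu)\le\sum_j\Big[(\mu_M-\mu)(u_j\phi_j+v_j\psi_j)+H_j\Big|\frac{Z_M}{Z}-1\Big|\,\mu_M(u_j)\Big].$$

By Lemma 3.5 with $a=p/n$, the first term has expected absolute value at most $CH_jm_j^{1/2}M^{-p/n}$. Since $u_j\le Z$, the second has mean at most

$$H_j(ZM)^{-1/2}\mu(u_j^2)^{1/2}\le H_j(m_j/M)^{1/2}.$$

Sum over $j$ and integrate over $y$ using (3.8). Then apply (2.2). ∎

## 4 Lower bounds and examples

In this section $d=1$, $\Phi$ is the standard normal distribution function, and $\lambda$ is the uniform distribution on $[0,1]^n$. For a given forward map, define the minimax risk

$$\mathcal R_p(\mathcal G)=\inf_{\hat U}\ \sup_{\mu\in\mathcal P([0,1]^n)}\mathbb E\,|\hat U(X_1,\dots,X_M)-U_p(\mu)|.$$

The estimator $\hat U$ may depend on $\mathcal G$ in any way.

**Theorem 4.1.** *Let $n\ge5$ and $1\le p\le2$. There is $c=c(n,p)>0$ such that the following hold for every sufficiently large $M$.*

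*(i) For some $1$-Lipschitz $\mathcal G$, depending on $M$,*

$$\mathbb E\,U_p(\lambda_M)-U_p(\lambda)\ge\max\{U_p(\lambda),\ cM^{-\alpha(p)/n}\}.$$

*(ii) For some $1$-Lipschitz $\mathcal G$, depending on $M$,*

$$\mathcal R_p(\mathcal G)\ge c\,(M\log M)^{-\alpha(p)/n}.$$

*For $p>1$ the forward maps can be taken linear.*

These models satisfy Assumption 3.1 with $L_1=1$ and any $L_2$. Restoring the smallness condition of [1] would therefore not improve the rates.

In the next result the model is fixed as $M\to\infty$.

**Theorem 4.2.** *Let $\mu$ have independent coordinates $x_j\sim\mathcal N(0,\sigma_j^2)$, with $\sigma_j>0$, in an orthonormal basis of $\mathcal X$. Let $\mathcal G(x)=sx_1$ with $s\ne0$.*

*(i) If $\mathcal X=\mathbb R^n$ and $n\ge6$, then $\Delta_1\asymp M^{-2/(n-1)}$.*

*(ii) If $\dim\mathcal X=\infty$ and $\sigma_j^2\asymp j^{-b}$ with $b>1$, then $\Delta_1\asymp(\log M)^{1-b}$.*

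### 4.1 Proofs for $p=1$

Let $r=1/k$ for a positive integer $k$, and take $\mathcal G(x)=\operatorname{dist}(x_1,r\mathbb Z)$. Divide the unit cube into $k^n$ cells of side $r$.

*Proof of Theorem 4.1 for $p=1$. Claim (i).* Take $k=\lceil17(2M)^{1/n}\rceil$. The function $g_y$ depends only on $x_1$ and has mean zero on each period. Transport within periods gives $U_1(\lambda)\le r\tau(\lambda)$.

The cells containing the sample points are independent of the values $\mathcal G(X_1),\dots,\mathcal G(X_M)$. With probability at least $1-M(17/k)^n\ge1/2$, no other sample point lies in the block of $17^n$ cells centred on the cell of $X_i$. In that case, mass leaving $X_i$ travels at least $8r$. By (2.1) and Lemma 2.1,

$$\mathbb E\,U_1(\lambda_M)\ge4r\,\mathbb E\,\tau(\lambda_M)\ge2r\,\tau(\lambda).$$

Finally, $\mathcal G(X)$ is uniform on $[0,r/2]$. Integrating $g_y$ over $y>0$ gives

$$\tau(\lambda)\ge\tfrac12\,\mathbb E\big|\Phi(\mathcal G(X))-\mathbb E\,\Phi(\mathcal G(X))\big|\ge cr.$$

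The bias is thus at least $r\tau(\lambda)\ge\max\{U_1(\lambda),cr^2\}$.

*Claim (ii).* By [3, Theorem 3], for $n\ge3$ every estimator of $W_1(P_0,P_1)$ from $M$ independent samples of each measure has worst-case mean absolute error at least $c_n(M\log M)^{-1/n}$ over $P_0,P_1\in\mathcal P([0,1]^n)$.

Let $P_0'$ be obtained from $P_0$ by moving each point to the lowest corner of its cell. Let $P_1'$ be obtained from $P_1$ in the same way, followed by a shift of $r/2$ in the first coordinate. No point moves by more than $r\sqrt n$. The map $\mathcal G$ equals $0$ on the support of $P_0'$ and $r/2$ on that of $P_1'$. For $\mu=(P_0'+P_1')/2$ we get

$$g_y\mu=\tfrac14\big(\varphi(y)-\varphi(y-r/2)\big)(P_0'-P_1').$$

Hence $U_1(\mu)=a_rW_1(P_0',P_1')$, where $a_r=\frac14\int|\varphi(y)-\varphi(y-r/2)|\,dy\ge cr$.

The two samples and $M$ fair coins produce $M$ independent draws from $\mu$. Given $\hat U$, average $\hat U/a_r$ over the coins to obtain an estimator of $W_1(P_0,P_1)$. It follows that

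$$\mathcal R_1(\mathcal G)/a_r+2r\sqrt n\ge c_n(M\log M)^{-1/n}.$$

Taking $k=\lceil4\sqrt n\,c_n^{-1}(M\log M)^{1/n}\rceil$ gives the claim. ∎

### 4.2 Proofs for $1<p\le2$

Now let $\mathcal G(x)=sx_1$ with $0<s\le1$. A diffuse prior can respond to this weak signal by moving its mass a distance of order $s$. A prior with well separated atoms must make longer moves, which cost more when $p>1$.

For finitely supported $\nu$, let $\kappa_t(\nu)$ be the total mass of the atoms that have another atom within distance $t$.

**Lemma 4.3.** *There is $C_*=C_*(n,p)\ge1$ such that the following hold for $\nu\in\mathcal P([0,1]^n)$.*

*(i) If $\nu\ge\lambda/3$, then $U_p(\nu)\le C_*\big(s^p+s\,W_p^p(\nu,\lambda)\big)$.*

*(ii) If $\nu$ is finitely supported and $t>0$, then $U_p(\nu)\ge t^{p-1}\big(\varphi(1)\,s\operatorname{Var}_\nu(x_1)-t\,\kappa_t(\nu)\big)$.*

*Proof.* (i) The oscillation of $\log\ell_y$ on the cube is at most $s(1+|y|)$. Hence $\nu^y=w\nu$ with $|w-1|\le\varepsilon:=se^{1+|y|}$. We claim that

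$$W_p^p(\nu,\nu^y)\le C\big(\varepsilon^p+\varepsilon W_p^p(\nu,\lambda)\big). \tag{4.1}$$

This is trivial for $\varepsilon>1/4$, so assume $\varepsilon\le1/4$. Put $u=w-1+\varepsilon\in[0,2\varepsilon]$, so that $\nu^y=(1-\varepsilon)\nu+u\nu$. Let $\gamma$ be an optimal plan from $\nu$ to $\lambda$. The second marginal of $u(x)\gamma$ is $v\lambda$ with $0\le v\le2\varepsilon$. Define

$$\nu'=(1-\varepsilon)\nu+\varepsilon\lambda,\qquad\nu''=(1-\varepsilon)\nu+v\lambda.$$

Both $W_p^p(\nu,\nu')$ and $W_p^p(\nu^y,\nu'')$ are at most $2\varepsilon W_p^p(\nu,\lambda)$.

Since $(1-\varepsilon)\nu\ge\lambda/4$, we can leave $(1-\varepsilon)\nu-\lambda/4$ in place. This gives $W_p(\nu',\nu'')\le W_2(\lambda,h\lambda)$, where $h=(1+4v)/(1+4\varepsilon)$ satisfies $|h-1|\le4\varepsilon$. The measure $\lambda$ is a $1$-Lipschitz image of the standard Gaussian, so it inherits Talagrand's inequality [15]:

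$$W_2^2(\lambda,h\lambda)\le2\lambda(h\log h)\le2\lambda((h-1)^2)\le32\varepsilon^2.$$

The triangle inequality proves (4.1). Average over $Y$, using $\mathbb E\,e^{2|Y|}\le C$.

(ii) We have $|x-x'|\le t^{1-p}|x-x'|^p+t\,1_{\{0<|x-x'|\le t\}}$. Integrating against $W_p$-optimal plans gives $U_1(\nu)\le t^{1-p}U_p(\nu)+t\kappa_t(\nu)$. On the other hand, use the test function $x_1$ in (2.1) and integrate over $y>0$:

$$U_1(\nu)\ge\operatorname{Cov}_\nu(x_1,\Phi(sx_1))\ge\varphi(1)\,s\operatorname{Var}_\nu(x_1).\qquad∎$$

The next lemma shows that $M$ samples cannot distinguish the two kinds of prior.

**Lemma 4.4.** *Let $n\ge5$ and $1<p\le2$. There are numbers $k\asymp M\log M$ and random priors $\nu_0,\nu_1$ on $[0,1]^n$ with the following properties as $M\to\infty$.*

*(i) The mixtures $\mathbb E\,\nu_0^{\otimes M}$ and $\mathbb E\,\nu_1^{\otimes M}$ are at total variation distance $o(1)$.*

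*(ii) With probability $1-o(1)$, we have $\nu_0\ge\lambda/3$. Moreover, $\mathbb E\,W_p^p(\nu_0,\lambda)=o(k^{-(p-1)/n})$.*

*(iii) For any $t=t(M)>0$, with probability at least $0.9-o(1)$, the prior $\nu_1$ is finitely supported, $\operatorname{Var}_{\nu_1}(x_1)\ge1/24$ and $\kappa_t(\nu_1)\le20k(2t)^n$.*

*Proof.* Put $N=2M$, $J=\lceil2\log N\rceil$, $R=J/(2e^2)$ and $k=8e^2NJ$. Let

$$F(\theta)=\Big|\frac1J\sum_{m=0}^{J-1}e^{\mathrm im\theta}\Big|^2.$$

This trigonometric polynomial has degree $J-1$, mean $1/J$ and $F(0)=1$. For $\omega\in\{0,1\}$, define

$$\rho_\omega=\frac12\sum_{j=0}^{2J-1}F(\theta_{j,\omega})\,\delta_{R\sin^2(\theta_{j,\omega}/2)},\qquad\theta_{j,\omega}=\frac{\pi(j+\omega/2)}{J}.$$

Averaging over $2J$ equally spaced nodes is exact for trigonometric polynomials of degree below $2J$. Thus $\rho_0$ and $\rho_1$ are probability measures on $[0,R]$ with the same moments up to order $J$. Also $\rho_0(\{0\})=1/2$, while $\rho_1$ is supported on $[R/(4J^2),R]$.

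Let $(z_i,u_i)$ be a Poisson process on $[0,1]^n\times(0,R]$ with intensity $N\lambda(dz)\,u^{-1}\rho_\omega(du)$. Set

$$\xi_\omega=N\rho_\omega(\{0\})\,\lambda+\sum_iu_i\delta_{z_i},\qquad\nu_\omega=\xi_\omega/\xi_\omega(1),$$

with $\nu_\omega=\lambda$ if $\xi_\omega=0$. For bounded $f$,

$$\mathbb E\,\xi_\omega(f)=N\lambda(f),\qquad\operatorname{Var}\xi_\omega(f)\le NR\,\lambda(f^2). \tag{4.2}$$

In particular, $\xi_\omega(1)/N\to1$ and $\operatorname{Var}_{\nu_\omega}(x_1)\to1/12$ in probability.

*Claim (i).* Given $\xi_\omega$, draw a Poisson process with intensity $\xi_\omega$. By the marking theorem, its points of multiplicities $j=1,2,\dots$ form, unconditionally, independent Poisson processes with intensities $I_{\omega,j}\lambda$, where

$$I_{\omega,j}=\frac N{j!}\int u^{j-1}e^{-u}\,\rho_\omega(du)\qquad(0^0=1).$$

Expand $e^{-u}$ and cancel the matching moments. The total variation distance between the two processes is at most

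$$\sum_j|I_{0,j}-I_{1,j}|\le N\sum_{q>J}\frac{(2R)^q}{q!}\le N\sum_{q>J}e^{-q}\le\frac1N.$$

The number of points, counted with multiplicity, has mean $2M$ and variance at most $N(1+R)$. It is therefore at least $M$ with probability $1-o(1)$. On this event, the first $M$ points in a random ordering are conditionally independent with law $\nu_\omega$. This proves (i).

*Claim (ii).* The first assertion follows from $\xi_0\ge N\lambda/2$. For the second, divide the cube into cells $Q$ of side $h\asymp N^{-1/(n+2p)}$. Matching mass within cells and using (4.2),

$$\mathbb E\,W_p^p(\nu_0,\lambda)\le Ch^p+C\sum_Q\mathbb E\Big|\frac{\xi_0(Q)}N-\lambda(Q)\Big|\le CN^{-p/(n+2p)}\sqrt{\log N}.$$

This suffices because $p/(n+2p)>(p-1)/n$, which follows from $n>4\ge2p(p-1)$.

*Claim (iii).* The atoms of $\xi_1$ form a homogeneous Poisson process of intensity at most $4NJ^2/R=k$. By the Mecke formula, the expected $\xi_1$-mass of the atoms with a neighbour within distance $t$ is at most $Nk(2t)^n$. Apply Markov's inequality, together with $\xi_1(1)\ge N/2$, which holds with probability $1-o(1)$. ∎

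*Proof of Theorem 4.1 for $1<p\le2$.* Define $B$ by $B^{p-1}=800C_*$. Given $k\ge1$, choose $s$ and $t$ by

$$t=Bs,\qquad k(2t)^n=\frac1{4000B}.$$

Then $s\le1$ and $s\asymp k^{-1/n}$. Note that $\varphi(1)/24>1/100$.

*Claim (i).* Take $k=M$. We have $\mathbb E\operatorname{Var}_{\lambda_M}(x_1)\ge1/24$ and $\mathbb E\,\kappa_t(\lambda_M)\le M(2t)^n\le1/(200B)$. Lemma 4.3 gives

$$\mathbb E\,U_p(\lambda_M)\ge B^{p-1}s^p/200=4C_*s^p,\qquad U_p(\lambda)\le C_*s^p.$$

*Claim (ii).* Take $k$ from Lemma 4.4. By the two lemmas, $U_p(\nu_0)\le2C_*s^p$ with probability $1-o(1)$, and $U_p(\nu_1)\ge4C_*s^p$ with probability at least $0.9-o(1)$.

Let $\hat U$ have worst-case risk $\mathcal R$, and test between the two mixtures by comparing $\hat U$ with $3C_*s^p$. By Markov's inequality, the two error probabilities sum to at most $2\mathcal R/(C_*s^p)+0.1+o(1)$. By Lemma 4.4 (i), they sum to at least $1-o(1)$. Hence $\mathcal R\ge C_*s^p/3$ for large $M$. ∎

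### 4.3 Gaussian priors

*Proof of Theorem 4.2.* Apply Proposition 2.2 with $\mathcal X'$ the observed direction. Since $\tau(\mu)>0$ and $\delta_M$ is bounded,

$$\Delta_1\ge c\,\delta_M^2-C/M.$$

*Claim (i).* The measure $\mu''$ has a bounded density on $\mathbb R^{n-1}$, so a union bound gives $\delta_M\ge cM^{-1/(n-1)}$. The matching upper bound is Theorem 3.2 (ii).

*Claim (ii).* Let $N=\lceil\log2M\rceil$, and choose $N$ unobserved coordinates among the first $N+1$. In each of them, $X_1-X_2$ has variance at least $v=cN^{-b}$. A ball of radius $t$ in $\mathbb R^N$ has volume at most $(2\pi et^2/N)^{N/2}$. For $t^2=e^{-3}Nv$ it follows that

$$\mathbb P(|X_1''-X_2''|\le t)\le\Big(\frac{et^2}{Nv}\Big)^{N/2}=e^{-N}\le\frac1{2M}.$$

Thus $\delta_M\ge t/2\ge c(\log M)^{(1-b)/2}$.

For the upper bound, recall that a standard normal variable can be quantized with $m$ levels and mean square error at most $C/m^2$ [13]. For an integer $J$, use $\lfloor(J/j)^{b/2}\rfloor$ levels in each coordinate $j\le J$, and replace the other coordinates by zero. This takes at most $(J^J/J!)^{b/2}\le e^{bJ/2}$ points and has mean square error at most $CJ^{1-b}$. Hence $\mathcal Q_k(\mu)\le C(\log k)^{1-b}$ for $k\ge2$. Apply Theorem 3.3 with $k=\lceil M^{1/4}\rceil$. ∎

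**Example 4.5 (Reversed ranking).** For the prior of Theorem 4.2 (ii), compare the designs $\mathcal G(x;\theta_1)=sx_1$, with $0<s\le1$, and $\mathcal G(x;\theta_2)=x_j/\sigma_j$. The true utilities satisfy

$$U_1(\mu;\theta_1)\ge\operatorname{Cov}_\mu(x_1,\Phi(sx_1))\ge cs,\qquad U_1(\mu;\theta_2)\le2\sigma_j.$$

For any prior $\nu$, write $\operatorname{Cov}_\nu(f,\ell_y)$ as a double integral and use $\int|\ell_y(x)-\ell_y(x')|\,dy\le|\mathcal G(x)-\mathcal G(x')|$. This gives $U_1(\nu;\theta_1)\le\frac s2\iint|x-x'|^2\,d\nu\,d\nu$. For $\theta_2$, both $\tau(\mu)$ and the above lower bound on $\delta_M$ are independent of $j$. Therefore

$$\mathbb E\,U_1(\mu_M;\theta_1)\le Cs,\qquad\mathbb E\,U_1(\mu_M;\theta_2)\ge c(\log M)^{(1-b)/2}.$$

For large $j$, the design $\theta_1$ is better by an arbitrarily large factor. Yet $\theta_2$ has the larger mean empirical utility whenever $2\le M\le\exp(c\,s^{-2/(b-1)})$.

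## 5 Conclusions

Under Assumption 3.1 and for $n\ge5$, the exponent obtained from prior stability in [1] can be doubled for $U_1$, and no further improvement holds uniformly. The same exponent $2/n$ is sharp for $U_2$, while every intermediate $p$ has a smaller one.

The remaining dependence on dimension separates these criteria from the expected information gain. In our model that gain equals the differential entropy of $Y$ up to a constant. By [16], its error under an empirical sub-Gaussian prior is $O(M^{-1/2})$, with a constant depending on $d$ but not on $\dim\mathcal X$. For the model of Theorem 4.2 (ii), the error in $U_1$ decays only logarithmically.

Several gaps remain. Our minimax bounds differ by a power of $\log M$, we have not treated $p>2$, and we do not claim sharpness in Theorem 3.2 (i) for $n=4$ or in (ii) for $n=5$. The lower bounds concern methods that access the prior only through samples. They do not apply to methods that use its structure, such as the closed Gaussian formula for $U_2$ in [1].
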